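# Nearly Tight Integrality Gaps for Non-uniform Single-Sink Buy-at-Bulk with Vertex-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In single-sink network design with vertex connectivity requirements, each of $h$ terminals sends its demand to a root along $k$ vertex-disjoint paths. Chekuri and Korula [5] analyzed greedy algorithms for these problems using natural linear programs. We show how far such results can be improved.

Our main results concern non-uniform buy-at-bulk, where every edge has a fixed price and a per-unit cost. For $k\ge2$ and $h\ge 8^k$, the natural LP has integrality gap $\Omega(k\log h)$. With integer demands of total at most $N$, where $N\ge5k^2$, the gap is $\Omega\big(k\log N/\log^2(k\log N)\big)$. Both constructions use unequal demands. The second bound is nearly tight: we give a randomized $O(k\log N)$-approximation relative to the LP, for every $k$. For the basic connectivity problem with $h\ge k\ge2$, we show that greedy augmentation, computed with the original edge costs, can lose a factor $\Omega(k\log(2h/k))$ under *every* ordering of the terminals.

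## 1 Introduction

The input to our problems is an undirected graph $G=(V,E)$, a root $r$, a set $T$ of $h$ terminals, and an integer $k$. A *routing* of a terminal $t$ is a set of $k$ paths from $t$ to $r$ that share only their ends. A solution chooses a routing for every terminal.

In SS-$k$-CONNECTIVITY, each edge has a price $c_e\ge0$, paid once if the edge is used. In non-uniform SS-$k$-BUY-AT-BULK, each edge also has a length $\ell_e\ge0$, and each terminal has a positive integer demand $d_t$. The routings $\vec P_t$ then cost
$$c\Big(\bigcup_t\vec P_t\Big)+\sum_t d_t\,\ell(\vec P_t).$$
This is the usual two-cost form of the problem. Monotone sub-additive edge costs reduce to it at a constant loss (see [3]). We write $N=\sum_t d_t$ and assume $N\ge2$. Logarithms are to base 2.

**Motivation:** Chekuri and Korula [5], building on Chakraborty, Chuzhoy and Khanna [2], showed that algorithms designed for $k=1$ remain useful for larger $k$. Their REVERSE-GREEDY algorithm has ratio $k^{O(k)}\log h$ for SS-$k$-CONNECTIVITY, and the decomposition of Chuzhoy and Khanna [8, 6] sharpens this to $O(k\log h)$. For non-uniform buy-at-bulk with fixed $k$, they obtained a ratio of $2^{O(\sqrt{\log h})}$, times the logarithm of the spread of the demands.

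These bounds multiply a loss in $k$ by a loss in the size of the instance. We ask whether the two losses have to multiply. For connectivity, Nutov [15] obtained a ratio of $O(k\log k)$ by other methods, so one might hope for a ratio near $k+\log N$ for buy-at-bulk. One might also hope to improve the greedy algorithm by ordering the terminals better. The order is crucial in [5], and for $k=1$ Prim's order gives a 2-approximation.

**Results and Technical Contributions:** The first hope fails for any analysis against the natural LP, and the second fails already for $k=2$. We prove the following.

- For $h\ge k\ge2$, there is an SS-$k$-CONNECTIVITY instance with at most $h$ terminals on which greedy augmentation, in the original costs, has ratio $\Omega(k\log(2h/k))$ in every order (Theorem 1).
- For $k\ge2$ and $h\ge8^k$, the buy-at-bulk LP has gap $\Omega(k\log h)$, with unrestricted demands (Theorem 3).
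- For $k\ge2$ and $N\ge5k^2$, it has gap $\Omega\big(\frac{k}{\log k}\cdot\frac{\log N}{\log(k\log N)}\big)$ on instances of total demand at most $N$ (Theorem 5).
- For every $k$, the LP can be rounded at a loss of $O(k\log N)$ (Theorem 9).

Thus, for $k\ge2$ and $N\ge5k^2$, the worst-case gap lies between $\Omega(K/\log^2K)$ and $O(K)$, where $K=k\log N$. For unit demands, the rounding replaces the $2^{O(\sqrt{\log h})}$ ratio of [5] by $O(k\log h)$.

The closest lower bound is due to Gholami and Hajiaghayi [9], who showed that the gap for $k=1$ is $\Theta(\log h)$. Theorem 3 builds on their dyadic construction and charging argument. Alternating attachments and the connection with priorities go back to Chuzhoy, Gupta, Naor and Sinha [7]. The single-sink lower bounds in terms of $k$ that we know of grow as small powers of $k$ (see [2, 13]). From that line of work [12, 2, 13] we take the device of giving a terminal $k-1$ free paths that obstruct its last path. Our contribution is to make this obstruction cost a factor of about $k$ at every scale, while a single fractional solution serves all scales.

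On the algorithmic side, $O(\log h)$ is known for $k=1$ [14], and Chekuri and Jain [4] gave a polylogarithmic ratio for $k=2$. A polylogarithmic ratio for larger $k$ is listed as open in [3]. Theorem 9 gives one for a single sink, fixed $k$ and polynomially bounded demands.

Our lower bounds are unconditional, but they concern a relaxation and a class of algorithms. They are not hardness results. We leave open whether $O(k\log h)$ is achievable for arbitrary demands, and whether the two losses multiply in the LP gap for unit demands.

## 2 Connectivity

An *augmentation* for $t$ with respect to $T'\subseteq T-t$ is a set of $k$ paths from $t$ to $T'\cup\{r\}$. The paths share no vertex other than $t$ and $r$, and none has $r$ in its interior.

ORDERED-GREEDY:
1. Order the terminals in any way, with full knowledge of the instance.
2. For each terminal, find an augmentation with respect to its predecessors that is cheapest under $c$.
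3. Output the union of these augmentations.

As in [5], step 2 does not discount edges chosen earlier. REVERSE-GREEDY is one way of carrying out step 1.

**THEOREM 1.** *Let $h\ge k\ge2$, with $h$ a power of two. There is an instance with $h$ terminals on which every execution of* ORDERED-GREEDY *costs $\Omega(k\log(2h/k))\cdot\mathrm{OPT}$. The same bound holds for every $h\ge k$ with at most $h$ terminals.*

PROOF. Let $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Round $h$ down to a power of two if necessary, so that still $h\ge k/2$.

Place a group $Z_p$ of $a$ vertices at each integer $p\in[0,h]$, and a terminal at the middle of each unit interval. Join $t$ to all of $Z_p$ whenever $p$ is an endpoint of a dyadic interval, of length at least 1, that contains $t$. Join consecutive groups by perfect matchings. Each of these edges costs 1 plus the distance between its ends. Finally, join $r$ to $Z_0\cup Z_h$ at no cost.

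The matchings, the root edges, and the edges from each terminal to its two nearest groups form a feasible solution. Hence $\mathrm{OPT}\le5ah$.

We claim that every path of a cheapest augmentation has exactly two edges. Consider a path from $t$ to a terminal $s$. Take the smallest dyadic interval containing both, and let $J$ be its half containing $t$. Let $z$ be the first vertex of the path that is not strictly inside $J$. Then $z$ lies at an endpoint of $J$ or of a dyadic interval containing $J$, so it is adjacent to both $t$ and $s$. If the path has more than two edges, then $t,z,s$ is strictly cheaper and uses a subset of its vertices. For a path to $r$, the same argument applies with $z$ the vertex before $r$.

Let $I$ be a dyadic interval with $|I|\ge k/2$. Call $t$ *early* in $I$ if it is among the first $\lceil b/2\rceil$ terminals of $I$ in the order. A group strictly inside $I$ is adjacent neither to $r$ nor to a terminal outside $I$. By the claim, at most $b/2$ paths of an early terminal $t$ use such groups. At most $a$ paths use the group at a fixed endpoint of $I$ nearest to $t$. The remaining paths, at least $b/2$ in number, begin with an edge to another multiple of $|I|$. Each such edge costs at least $|I|/2$.

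Apply this to the longest interval in which $t$ is early. Its length is at least half the total length of all such intervals. So the output edges at $t$ cost at least $\frac b8\sum_{I:\,t\text{ early in }I}|I|$. No edge joins two terminals, and therefore the output costs at least
$$\frac{b^2h}{16}\big(\lfloor\log(2h/k)\rfloor+1\big).\qquad\blacksquare$$

The $O(k\log h)$ bound for REVERSE-GREEDY is thus tight when $h\ge k^{1+\varepsilon}$, for fixed $\varepsilon>0$. Theorem 1 also applies to the rent-or-buy algorithm of [5], which reduces to REVERSE-GREEDY when buying and renting cost the same.

## 3 Buy-at-Bulk: Integrality Gaps

Let $\mathcal P_t$ be the set of routings of $t$. Adding lengths to the path formulation of [5] gives the relaxation below, whose optimum we denote by LP.

**Primal-BaB**
$$\min\ \sum_e c_ex_e+\sum_t d_t\sum_{\vec P\in\mathcal P_t}\ell(\vec P)f_{\vec P}$$
$$\sum_{\vec P\in\mathcal P_t}f_{\vec P}=1\quad(\forall t),\qquad \sum_{\vec P\in\mathcal P_t:\,e\in\vec P}f_{\vec P}\le x_e\quad(\forall t,e),\qquad x,f\ge0.$$

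### 3.1 Ranked Instances

We describe both constructions using priorities. A *ranked instance* has three kinds of edges:

- *Paid* edges have price 1 and length 0.
- *Plain* edges have price 0 and length 0.
- *Ranked* edges have price 0 and a positive integer rank.

Terminals also have positive integer ranks. A routing of $t$ is *legal* if it uses no edge of rank lower than that of $t$. A set $F$ of paid edges *serves* $t$ if it contains all the paid edges of some legal routing of $t$.

**LEMMA 2.** *Let $(x,f)$ be a feasible solution supported on legal routings, with $\Phi=\sum_ec_ex_e>0$. Suppose each routing of $t$ in the support has at most $\eta$ ranked edges and at most $\varphi_t$ paid edges, where $\varphi_t$ is a positive integer. Suppose also that every set serving all terminals has size at least $\Psi$.*

*Fix a positive integer $\Gamma\ge\eta\sum_t\varphi_t/\Phi$. Give each edge of rank $i$ length $\Gamma^{-i}$, and each terminal $t$ of rank $i$ demand $\varphi_t\Gamma^{i-1}$. Then $\mathrm{OPT}/\mathrm{LP}\ge\Psi/(2\Phi)$.*

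PROOF. A terminal $t$ pays at most $\varphi_t/\Gamma$ on each ranked edge of a legal routing, so $\mathrm{LP}\le2\Phi$.

Take any integral solution, and let $F$ be its set of paid edges. A terminal $t$ with an illegal routing pays at least $\varphi_t$ for length. For each such $t$, add to $F$ at most $\varphi_t$ edges that serve it. The resulting set serves all terminals, and its size is at most the cost of the solution. ∎

### 3.2 Arbitrary Demands

We take $2(k-1)$ copies of a paid path and impose a hitting-set problem across the copies at every scale.

**THEOREM 3.** *For $k\ge2$ and $L\ge1$, there is an instance with at most $4^k2^L$ terminals and gap at least $(k-1)L/12$. Hence, for $h\ge8^k$, the gap with at most $h$ terminals is $\Omega(k\log h)$.*

PROOF. Let $R=k-1$, and let $Y_1,\dots,Y_m$ be all the $R$-subsets of $[2R]$. Let $p\ge L$ be a power of two.

*Construction.* Take $2R$ disjoint paths of paid edges, called *tracks*, each with vertices numbered $0,\dots,p2^L$. At level $j\in[L]$, divide this range into $2^{L-j}$ equal *blocks*. Divide each block into $2p$ *segments* of $2^{j-1}$ edges. One end of a segment, its *outer* end, is a multiple of $2^j$. The other is its *inner* end.

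Join each even-numbered track vertex to $r$ by an edge of rank $jm$, where $j\le L$ is largest such that $2^j$ divides its number. For each block $B$ of level $j$, add the following.

1. For each track $v$, add a path $a_{v,1},\dots,a_{v,m+1}$. Join $a_{v,1}$ to the inner ends of the segments of $B$ on track $v$. All these edges have rank $jm$.
2. For each $i\in[m]$, add a terminal $t_i$ of rank $(j-1)m+i$. For each $v\in Y_i$, add edges $t_ia_{v,i}$, $t_ia_{v,i+1}$ and $a_{v,i+1}r$ of that rank.

There are $m(2^L-1)\le4^k2^L$ terminals.

*Fractional solution.* Terminal $t_i$ uses the $k-1$ paths $t_i,a_{v,i+1},r$ for $v\in Y_i$. For its last path it picks $v\in Y_i$ and a segment of $B$ uniformly at random. It follows $a_{v,i},\dots,a_{v,1}$, crosses that segment on track $v$, and goes from the outer end to $r$.

This routing is legal and uses each paid edge with probability at most $1/(2pR)$. Give $x_e$ this value on paid edges and the value 1 elsewhere. Then $\Phi=2^L$.

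*Integral solutions.* In any legal routing of $t_i$, some path avoids the $k-1$ vertices $a_{v,i+1}$ with $v\in Y_i$. That path begins with $t_ia_{v,i}$ for some $v\in Y_i$. All other edges of step 2 at $a_{v,1},\dots,a_{v,i}$ have lower rank than $t_i$. So the path continues to $a_{v,1}$ and then to an inner end.

At track vertices that are not multiples of $2^j$, every ranked edge has rank at most $(j-1)m$, except for the level-$j$ edges of step 1 at inner ends. The path must therefore cross a whole segment of $B$ on track $v$.

Let $F$ serve all terminals. For each block, the tracks on which $F$ contains one of its segments meet every $Y_i$, so there are more than $R$ of them. On each of $R$ such tracks, choose one segment of the block contained in $F$, and call it a *witness*. The sizes of all witnesses sum to $RL2^{L-1}$.

We now charge as in [9]. Any two witnesses are nested or edge-disjoint. Consider the witnesses inside a maximal one, $W$.

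- A level whose blocks are longer than $W$ contributes at most one witness. These witnesses have distinct power-of-two sizes, which sum to at most $2|W|$.
- Every other level contributes total size at most $|W|/(2p)$.

Since $p\ge L$, the total is at most $3|W|$. Hence $|F|\ge RL2^{L-1}/3$, and Lemma 2 gives a gap of at least $RL/12$. For the last assertion, take $L=\lfloor\log h\rfloor-2k$. ∎

In this construction we may take $\eta=2R+m+2$, $\varphi_t=2^{j-1}$ at level $j$, and $\Gamma=\eta mL$. There are $mL$ ranks. So for bounded $k$, the total demand is $(2L)^{O(L)}$.

### 3.3 Bounded Total Demand

For large $k$, the preceding instance needs enormous demands, because each level uses exponentially many ranks. We now use one rank per level. The hitting-set problem is replaced by one in which fewer than $k$ terminals each need a chain of $O(\log k)$ tracks.

We use constant-degree expanders in the following standard form (see [10]). There is an absolute constant $\Delta$ such that, for every $R$, there are permutations $\pi_1,\dots,\pi_\Delta$ of $[R]$ whose average permutation matrix $A$ satisfies $\|A-J/R\|\le1/8$. Here $J$ is the all-ones matrix. Such permutations arise by powering a regular expander and splitting its bipartite double cover into perfect matchings.

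Let $q=2+\lceil\log_4R\rceil$. For a string $\sigma\in[\Delta]^{q-1}$, a *$\sigma$-chain* is a sequence $(1,a_1),\dots,(q,a_q)$ with $a_{i+1}=\pi_{\sigma_i}(a_i)$. The $R$ different $\sigma$-chains partition $[q]\times[R]$.

**LEMMA 4.** *There is a list of $Rq$ strings with the following property. If $Y\subseteq[q]\times[R]$ contains a $\sigma$-chain for every $\sigma$ in the list, then $|Y|>Rq/16$.*

PROOF. We use the expander-walk estimate of [1]. Fix $Y$ with $|Y|\le Rq/16$. Let $\delta_i$ be its density in layer $i$, and let $D_i$ be the coordinate projection onto its elements in that layer. Then
$$\|D_{i+1}AD_i\|\le\sqrt{\delta_i\delta_{i+1}}+\tfrac18,\qquad \sum_{i<q}\sqrt{\delta_i\delta_{i+1}}\le\sum_i\delta_i\le\frac{q}{16}\le\frac{q-1}{8}.$$
By the AM–GM inequality, the expected number of $\sigma$-chains in $Y$, for a uniformly random $\sigma$, is
$$\mathbf 1^{\mathsf T}D_qAD_{q-1}\cdots AD_1\mathbf 1\le R\,4^{-(q-1)}\le\tfrac14 .$$
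So $Y$ contains a chain for each of $Rq$ independent strings with probability at most $4^{-Rq}$. There are at most $2^{Rq}$ sets $Y$, and a union bound completes the proof. ∎

**THEOREM 5.** *For $k\ge2$ and $N\ge5k^2$, there is an instance with total demand at most $N$ and gap*
$$\Omega\Big(\frac{k}{\log k}\cdot\frac{\log N}{\log(k\log N)}\Big).$$

PROOF. For $k$ below any fixed constant, this follows from Theorem 3 and the demand bound after it. So assume that $k$ is large. Take the largest $R$ with $(\Delta+3)Rq\le k-1$. Then $R=\Omega(k/\log k)$. Let $L\ge1$ be a parameter.

*Construction.* We define a track for each node of a complete $L$-ary tree of height $L$. The track of a leaf is one paid edge. The track of a node $u$ with children $u_1,\dots,u_L$ is the path
$$\text{port},\ z_0,\ \mathrm{track}(u_1),\ z_1,\ \dots,\ \mathrm{track}(u_L),\ z_L,\ \text{port}.$$
The two ports and the $z_i$ are new vertices belonging to $u$, and consecutive pieces are joined by plain edges. Take one copy of the top node's track for each $v\in[q]\times[R]$.

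For each node $u$ of height $j\ge1$, add the following gadget. All its edges and terminals have rank $j$.

1. For each copy $v$, add vertices $\alpha_v$ and $\beta_v$. In that copy, join $\alpha_v$ to the even-indexed $z_i$ of $u$, and $\beta_v$ to the odd-indexed ones.
2. For each $(i,a,b)\in[q-1]\times[R]\times[\Delta]$, add a *gate* $g$ and its *partner* $g'$. Join $g$ to $\beta_{(i,a)}$, $\alpha_{(i+1,\pi_b(a))}$ and $g'$.
3. Join $r$ to every partner, to every $\beta_{(q,a)}$, and to the $2Rq$ ports of $u$.
4. For each string $\sigma$ in the list of Lemma 4, add a terminal $t$, which *owns* the gates $(i,a,\sigma_i)$. Join $t$ to every $\alpha_{(1,a)}$ and to a set $X_t$ consisting of:
   - the partners of the gates it owns;
   - the gates it does not own;
   - the ports of $u$;
   - the other terminals of this gadget;
   - enough new *private* vertices, each also joined to $r$, to make $|X_t|=k-1$.

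The choice of $R$ ensures that every terminal has at least one private vertex.

*Fractional solution.* Terminal $t$ sends one path through each vertex of $X_t$. From a gate, this path continues through the gate's partner to $r$. From another terminal, it continues through a private vertex of that terminal to $r$. From any other vertex of $X_t$, it goes directly to $r$.

For its last path, $t$ picks a uniformly random $\sigma$-chain. In each copy $v$ of the chain, it passes from $\alpha_v$ to $\beta_v$ along the track of a uniformly random child of $u$. It moves between copies through the gates it owns, and finishes at $r$.

These $k$ paths form a legal routing. It has at most $3(k-1)+4q\le5k$ ranked edges and exactly $\varphi_t=qL^{j-1}$ paid edges. Each paid edge is used with probability at most $1/(RL)$. Setting $x_e$ accordingly gives
$$\Phi=qL^{L-1},\qquad\sum_t\varphi_t=RqL\Phi .$$
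We may therefore take $\Gamma=5k^2L$ in Lemma 2. The total demand is at most $Rq^2L^L\Gamma^{L-1}\le(5k^2L^2)^L$.

*Integral solutions.* In any legal routing of $t$, some path avoids $X_t$. This path cannot pass a port of $u$, and it cannot use a gadget edge of a descendant of $u$. Its interior is therefore confined to the tracks of $u$, the vertices $\alpha_v,\beta_v$ of $u$, and the gates that $t$ owns.

These gates link the copies only along $\sigma$-chains, and $r$ can be reached only from some $\beta_{(q,a)}$. So the path passes from $\alpha_v$ to $\beta_v$ in every copy $v$ of some $\sigma$-chain. Each passage leads from an even $z_i$ to an odd one, and thus contains the entire track of a child of $u$.

Let $F$ serve all terminals. Call a pair $(u,v)$ *full* if $F$ contains every paid edge of the track of $u$ in copy $v$. Call it *good* if $(u',v)$ is full for some child $u'$ of $u$. Give the pair weight $L^j$, where $j$ is the height of $u$.

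By Lemma 4, every internal node is good in more than $Rq/16$ copies. The good pairs therefore have total weight at least $L\cdot L^LRq/16$. We bound the same weight from above.

- The good pairs that are full weigh at most $|F|$ at each height, and so at most $L|F|$ in all.
- A good pair that is not full has a child that is a maximal full pair. Maximal full pairs have disjoint tracks, so these good pairs also weigh at most $L|F|$ in all.

Hence $|F|\ge RqL^L/32$, and Lemma 2 gives a gap of at least $RL/64$. The largest $L$ with $(5k^2L^2)^L\le N$ is $\Omega(\log N/\log(k\log N))$, which proves the theorem. ∎

## 4 Buy-at-Bulk: A Nearly Matching Algorithm

We now show that Theorem 5 cannot be improved by much. As in the algorithm of Meyerson, Munagala and Plotkin [14] for $k=1$, we repeatedly connect some terminals to others and retire them. For larger $k$ we need to control how lengths accumulate along augmentations. We also need to keep a terminal from depending on one whose paths are much longer.

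Subdivide edges so that $G$ is simple and no terminal is adjacent to $r$. Fix a rational optimal solution $(x,f)$ of **Primal-BaB**, and let
$$\lambda_t=\sum_{\vec P\in\mathcal P_t}\ell(\vec P)f_{\vec P}.$$
The algorithm uses only the numbers LP and $\lambda_t$. They can be computed in polynomial time: by flow integrality, the LP is equivalent to asking, for each $t$, for a flow of value $k$ with vertex capacities 1 and edge capacities $x_e$.

### 4.1 Lengths Along Augmentations

For a subgraph $H$, let $\Lambda(t)$ be the least length of a routing of $t$ in $H$, or $\infty$ if there is none. Set $\Lambda(r)=0$. The next lemma says that a terminal inherits only the largest of its targets' lengths, rather than their sum.

**LEMMA 6.** *If $H$ contains an augmentation $Q$ for $t$ whose paths end in the set $U$, then $\Lambda(t)\le\ell(Q)+\max_{s\in U}\Lambda(s)$.*

PROOF. Assume the maximum is finite, and work in the component of $H$ containing $r$. Consider vertex tolls $z\ge0$ with $z_r=0$. Let $a(v)$ be the minimum, over paths from $r$ to $v$, of the length plus the tolls on vertices other than $v$. Min-cost flow duality gives, for each terminal $s$,
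$$\Lambda(s)=\sup_z\Big(k\,a(s)-\sum_vz_v\Big).\tag{1}$$

Fix $z$ and put $b(v)=a(v)+z_v$. Every edge $uv$ satisfies $a(v)\le b(u)+\ell_{uv}$. Let $s^*$ maximize $a$ over $U$, and let $y=a(s^*)$. The edge inequalities remain true if $a,b$ are replaced by $\min(a,y),\min(b,y)$, or by $\max(a,y),\max(b,y)$. Split the tolls as $z=z'+z''$, where
$$z'=\min(b,y)-\min(a,y),\qquad z''=\max(b,y)-\max(a,y).$$

Sum the first family of inequalities along any path from $r$ to $s^*$. This shows that its length plus its $z'$-tolls, excluding the toll at $s^*$, is at least $y$. By (1),
$$ky-\sum_vz'_v\le\Lambda(s^*).$$
This also holds when $s^*=r$, since then $y=0$.

Next sum the second family along each path of $Q$, from its end in $U$ to $t$. The paths share only $t$ and $r$, so
$$k\,a(t)-ky\le\ell(Q)+\sum_vz''_v .$$
Adding the last two displays gives $k\,a(t)-\sum_vz_v\le\ell(Q)+\Lambda(s^*)$. Since $z$ was arbitrary, (1) proves the lemma. ∎

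### 4.2 Packing Augmentations

We need a fractional version of the spider decomposition of Chuzhoy and Khanna [8]. We derive it as in [6], from the following result of that paper. Color the vertices of a graph black and white. The *element-connectivity* of two black vertices is the largest number of paths between them that share no edge and no white vertex.

**Reduction Lemma [6].** *For any edge with two white ends, either deleting it or contracting it preserves the element-connectivity of every black pair.*

**LEMMA 7.** *Let $Z\subseteq T$, and let $y_e=\max_{t\in Z}\sum_{\vec P\in\mathcal P_t:\,e\in\vec P}f_{\vec P}$. For some positive integer $\nu$, each $t\in Z$ has $\nu k$ walks to $(Z-t)\cup\{r\}$ such that:*

*(i) the walks of any one terminal make at most $\nu$ interior visits to each vertex;*

*(ii) all the walks together traverse each edge $e$ at most $2\nu y_e$ times;*

*(iii) at most $\nu k$ walks end at each $s\in Z$.*

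PROOF. Choose $\nu$ so that every $\nu f_{\vec P}$ is an integer. Build a graph with a single black copy of $r$ and $\nu$ white copies of every other vertex. Represent each edge $e=uv$ by $\nu y_e$ disjoint edges with new white ends. For each of these, join one end to all copies of $u$ and the other end to all copies of $v$.

Each $t\in Z$ has $\nu$ routings, when $\vec P$ is counted $\nu f_{\vec P}$ times. Lift their $\nu k$ paths so that they use distinct copies of vertices and edges. Start these paths at a new black vertex $\hat t$, joined only to the $\nu k$ edge-ends with which they begin. Then $\hat t$ has degree $\nu k$ and is $\nu k$-element-connected to $r$.

Apply the Reduction Lemma until no edge has two white ends. The remaining white vertices represent disjoint connected sets of original white vertices. The $\nu k$ edges at $\hat t$ must lead to distinct sets, each adjacent to another black vertex.

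For each such set, take a spanning tree and attach every adjacent black vertex as a leaf. Order these leaves cyclically by a depth-first traversal, and give each leaf the tree path to the next one. Each edge is used at most twice. Each $\hat t$ starts $\nu k$ paths, which share no white vertex, and is the end of $\nu k$ paths.

Drop the paths starting at $r$, and project the others to $G$. Every interior visit to a vertex uses one of its white copies, so (i)–(iii) hold. ∎

Assume $\mathrm{LP}>0$. Let the *weight* $w_t$ be the least number of the form $(12k)^i\,\mathrm{LP}/N$, with $i\ge0$ an integer, that is at least $\lambda_t$. Then
$$\sum_td_tw_t\le(12k+1)\,\mathrm{LP}.\tag{2}$$

For $S\subseteq T$, let $S_t=\{s\in S-t: w_s\le w_t\}$. Given $\mu>0$, define $\psi_t(S)$ as the least cost of sending $k$ units of flow from $t$ under these rules:

- Edge $e$ costs $c_e+\mu\ell_e$ per unit.
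- At most one unit enters each vertex other than $t$ and $r$.
- Flow is absorbed as soon as it reaches $S_t\cup\{r\}$.
- Flow may instead be discarded at $t$, at a cost of $12\mu w_t$ per unit.

This is a min-cost flow problem, so it has an integral optimum.

**LEMMA 8.** *For all $S\subseteq T$ and $\mu>0$, we have $\sum_{t\in S}\psi_t(S)\le(4k+2)\,\mathrm{LP}+3\mu\,w(S)$.*

PROOF. Fix an integral optimum for each $t\in S$. Let $U_t\subseteq S_t$ be the set of terminals that absorb flow, so $|U_t|\le k$. No flow enters $S_t\setminus U_t$. The capacity constraints there are slack, and removing them leaves the optimum value unchanged.

The digraph with arcs from each $t$ to $U_t$ has out-degree at most $k$. Its underlying graph therefore has a proper coloring with $2k+1$ colors; a coloring of this kind is also used in [8, 6]. Apply Lemma 7 to a color class $Z$, and send $1/\nu$ units along each walk.

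Discard the flow on those walks of $t$ that end at a terminal heavier than $t$. From every other walk, keep the part that runs from its last visit to $t$ to the next visit to $S_t\cup\{r\}$. By (i), a capacity can be exceeded only at a vertex of $Z\cap S_t$. Since $Z\cap U_t=\emptyset$, those constraints have been removed. So this flow costs at least $\psi_t(S)$.

By (ii), the edge costs of these flows, summed over $t\in Z$, are at most
$$2\sum_e(c_e+\mu\ell_e)y_e\le2\sum_ec_ex_e+2\mu\sum_{t\in Z}\lambda_t\le2\,\mathrm{LP}+2\mu\,w(Z).$$
If $t$ discards a walk ending at $s$, then $w_t\le w_s/(12k)$. By (iii), the discarded walks ending at $s$ therefore cost at most $\mu w_s$ in all. Thus $\sum_{t\in Z}\psi_t(S)\le2\,\mathrm{LP}+3\mu\,w(Z)$. Summing over the color classes proves the lemma. ∎

### 4.3 The Algorithm

SAMPLE-AND-RETIRE:
1. Set $A=T$ and $H=\emptyset$.
2. While $A\ne\emptyset$, perform a round with $\mu=4k\,\mathrm{LP}/w(A)$:
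   - 2.1 Form $S$ by sampling each terminal of $A$ independently with probability $1/2$.
   - 2.2 Let $D=\{t\in A\setminus S:\psi_t(S)<12\mu w_t\}$. If $w(D)<w(A)/8$, return to 2.1.
   - 2.3 For each $t\in D$, add to $H$ the paths of an integral optimum for $\psi_t(S)$. Remove $D$ from $A$.
3. Give each terminal a shortest routing in $H$.

**THEOREM 9.** *For every $k\ge1$ and positive integer demands of total $N\ge2$, a solution to non-uniform* SS-$k$-BUY-AT-BULK *of cost $O(k\log N)\cdot\mathrm{LP}$ can be found in expected polynomial time.*

PROOF. Routing each terminal separately, optimally under the costs $c+d_t\ell$, costs at most $h\cdot\mathrm{LP}$. This handles the cases $\mathrm{LP}=0$ and $h\le k$. Otherwise $N>k$, and we run SAMPLE-AND-RETIRE.

*Number of rounds.* Consider one trial, and write $W=w(A)$. The value $\psi_t(S)$ depends only on $S-t$. By Lemma 8,
$$\mathbb E\sum_{t\in A\setminus S}\psi_t(S)=\mathbb E\sum_{t\in S}\psi_t(S)\le6k\,\mathrm{LP}+\tfrac32\mu W=3\mu W.$$
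So the expected weight of $A\setminus(S\cup D)$ is at most $W/4$, and $\mathbb E\,w(D)\ge W/4$. Since $w(D)\le W$, a trial succeeds with probability at least $1/7$.

Each round multiplies $w(A)$ by at most $7/8$. Every weight is at least $\mathrm{LP}/N$, so by (2) the number of rounds is $\rho=O(\log(kN))=O(\log N)$.

*Price.* For $t\in D$, an integral optimum discards no flow. It therefore gives an augmentation $Q_t$ with respect to $S_t$, with
$$c(Q_t)\le12\mu w_t,\qquad \ell(Q_t)\le12w_t.$$
A round thus adds edges of price at most $12\mu W=48k\,\mathrm{LP}$.

*Length.* The terminals of $S_t$ retire after $t$ and are no heavier than $t$. By Lemma 6 and backward induction, a terminal retired in round $i$ has $\Lambda(t)\le12(\rho-i+1)w_t$ in the final graph $H$. In particular, $H$ is feasible.

By (2), the total cost is at most
$$\big(48k+12(12k+1)\big)\rho\,\mathrm{LP}=O(k\log N)\cdot\mathrm{LP}.\qquad\blacksquare$$
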